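# How much harm can unmatchable nodes do?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two identically distributed random graphs that are correlated on a core of $n_c$ vertices and independent on all pairs meeting the other $n_j=n-n_c$ vertices, the junk. The true alignment minimizes the expected number of edge disagreements, whatever the edge probabilities of the junk. We show that the junk can nevertheless mislead every optimal matching, and we determine by how much. For a dense, imperfectly correlated core, the worst-case number of mismatched core vertices has order $\min\{n_c,\ n_j^2/n_c,\ n_j\sqrt{n\log n}/n_c\}$ once this quantity exceeds a constant. Exact matching of the core is therefore guaranteed only up to $n_j\asymp\sqrt{n_c}$. Almost exact matching is guaranteed precisely when $n_c\gg n^{3/4}(\log n)^{1/4}$, even if the junk probabilities are confined to an arbitrarily small fixed interval around $1/2$. We also find a sharp transition in the length $\kappa$ of this interval. For a core with density $1/2$ and correlation $\varrho$, the amount of junk that is always harmless falls from order $n_c$ to $n_c^{1/2+o(1)}$ as $\kappa^2$ crosses $\varrho$.

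## 1 Introduction and Background

Graph matching aligns two $n$-vertex graphs $A$ and $B$ by minimizing $\|A-PBP^T\|_F$ over permutation matrices $P$. When the graphs are noisy copies of each other, the matchability problem asks whether the minimizer is the latent correspondence. This is well understood for homogeneous Erdős–Rényi graphs in which every vertex has a partner [Cullina and Kiyavash, 2017, Wu et al., 2022].

Lyzinski and Sussman [2017] studied heterogeneous graphs in which only a core of $n_c$ vertices have partners and the other $n_j$ vertices are junk. For dense cores with constant correlation, their Theorem 5 gives exact recovery of the core when $n_j\log n_j\le cn_c$, provided that the junk is white noise, with one common edge probability. For general junk, their Remark 7 requires $n_j^2\log n_j\le cn_c$. The loss arises at one step of a union bound, and it is tempting to blame the proof: the two graphs have the same distribution, so the true alignment is always best in expectation. We ask how much harm the worst junk can really do.

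The closest results concern other models or other estimators. Kazemi et al. [2015] and Huang et al. [2024] treat partial overlap in homogeneous graphs. Rácz and Sridhar [2023] and Vassaux [2026] analyze other estimators for inhomogeneous graphs. Ameen and Hajek [2023] let corrupted vertices be resampled homogeneously, or rewired by an adversary who sees both graphs. In a later version of their paper, Lyzinski and Sussman [2020] show that nearly linear junk of arbitrary structure is harmless if the expected adjacency matrices are known and subtracted first. Their examples of failure (Theorem 9 in 2017 and Example 5 in 2020) use graphs with different distributions, where a wrong alignment already wins in expectation. We know of no earlier result showing that structured junk defeats the matching of identically distributed graphs.

In this paper we find the worst-case number of mismatched core vertices, up to constant factors, for all sizes of core and junk (Section 2). In particular, the logarithm in Remark 7 can be removed, and the resulting condition cannot be improved. We then restrict the range of the junk probabilities and find a sharp transition (Section 3). The lower bounds rest on a pair of junk populations that are better matched to each other than to their own independent copies (Section 4). Proofs are in Appendix A.

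**Notation:** Limits are taken as $n_c\to\infty$, and "w.h.p." means with probability tending to one. Model parameters may vary with $n_c$ unless they are called fixed. For a pair $e=\{u,v\}$ and a permutation $\pi$, we write $\pi e=\{\pi u,\pi v\}$.

### 1.1 The core-junk model

**Definition 1.** Let $\Lambda,R\in[0,1]^{n\times n}$ be symmetric and hollow. We write $(A,B)\sim\mathrm{CorrER}(\Lambda,R)$ if the vectors $(A_e,B_e)$ are independent over pairs $e$, with $\mathrm{Bern}(\Lambda_e)$ marginals and covariance $R_e\nu_e$, where $\nu_e=\Lambda_e(1-\Lambda_e)$. In the *core-junk model*, $[n]=\mathcal C\sqcup\mathcal J$ with $|\mathcal C|=n_c$ and $|\mathcal J|=n_j$, and $R_e=0$ whenever $e$ meets $\mathcal J$.

By *a core* we mean a choice of $(\Lambda_e,R_e)$ for the pairs inside $\mathcal C$. By *a junk* we mean a deterministic choice of $\Lambda_e$ for all other pairs. Put

$$\delta(\pi)=\sum_e|A_e-B_{\pi e}|,\qquad \mathrm{err}(\pi)=|\{v\in\mathcal C:\pi v\ne v\}|.$$

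A permutation is *optimal* if it minimizes $\delta$. The core is *matchable* if $\mathrm{err}(\pi)=0$ for every optimal $\pi$. We use two conditions on the core, a signal condition and a noise condition:

$$2R_e\nu_e\ge\epsilon\quad\text{for all }e\subset\mathcal C,\tag{S}$$

$$2(1-R_e)\nu_e\ge\epsilon\quad\text{for all }e\subset\mathcal C.\tag{N}$$

Both hold for some fixed $\epsilon>0$ when the core's probabilities and correlations are bounded away from $0$ and $1$.

### 1.2 Basic estimates

For any pairs $e,f$,

$$\mathbb E|A_e-B_f|=(\Lambda_e-\Lambda_f)^2+\nu_e+\nu_f-2R_e\nu_e\mathbf 1\{e=f\}.\tag{1}$$

Summing gives the identity behind Lemma 6 of Lyzinski and Sussman [2017]:

$$\mathbb E\delta(\pi)-\mathbb E\delta(\mathrm{id})=\sum_e(\Lambda_e-\Lambda_{\pi e})^2+\sum_{e:\pi e\ne e}2R_e\nu_e\ \ge 0.\tag{2}$$

The next lemma is a uniform version of their concentration step.

**Lemma 2.** *Let $(A,B)\sim\mathrm{CorrER}(\Lambda,R)$. With probability $1-O(n^{-2})$, the following holds for all $\pi,\pi'$. If they differ at $j$ vertices and together move $t$ vertices, then $\delta(\pi)-\delta(\pi')$ is within $10\sqrt{jtn\log n}$ of its mean.*

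For a vertex set $T$, let $D_T(u,w)=\sum_{z\in T}|A_{uz}-B_{wz}|$. Suppose that $\pi$ moves $r$ vertices of $T$, and obtain $\pi'$ by exchanging the images of $u$ and $u'$. Separating the fixed vertices of $T$ from all other vertices gives

$$\begin{aligned}\delta(\pi)-\delta(\pi')\ge{}& D_T(u,\pi u)+D_T(u',\pi u')-D_T(u,\pi u')-D_T(u',\pi u)\\&-2(n-|T|)-4r-4.\end{aligned}\tag{3}$$

## 2 Core matchability with worst-case junk

Our main theorem identifies the worst-case error as

$$K=\min\left\{n_c,\ \frac{n_j^2}{n_c},\ \frac{n_j\sqrt{n\log n}}{n_c}\right\}.$$

**Theorem 3.** *For every fixed $\epsilon>0$ there are $c,C>0$ such that the following hold.*

*i. If the core satisfies (S), then for every junk, w.h.p. every optimal $\pi$ has $\mathrm{err}(\pi)\le CK$.*

*ii. If the core satisfies (N) and $n_j\ge C\sqrt{n_c}$, then there is a junk on $n_j$ vertices for which w.h.p. every optimal $\pi$ has $\mathrm{err}(\pi)\ge cK$.*

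Since $\mathrm{err}(\pi)$ is an integer, part i gives matchability when $CK<1$. Also, $K=o(n_c)$ exactly when $n_c^2\gg n^{3/2}\sqrt{\log n}$. We obtain two thresholds.

**Corollary 4.** *Let the core satisfy (S) and (N) with $\epsilon$ fixed.*

*i. There are $c,C>0$ such that the core is w.h.p. matchable for every junk if $n_j\le c\sqrt{n_c}$, and is w.h.p. not matchable for some junk if $n_j\ge C\sqrt{n_c}$.*

*ii. The optimal permutations w.h.p. mismatch only $o(n_c)$ core vertices for every junk if and only if $n_c/(n^{3/4}\log^{1/4}n)\to\infty$.*

The last term of $K$ comes from the union bound of Lyzinski and Sussman. The middle term needs a different argument. We show that if the junk-to-junk pairs are ignored, then the core keeps its expected advantage even after the junk has been optimally matched. The harm is therefore limited by the number of those pairs.

Lyzinski and Sussman [2017, Section 6] suggested a threshold near $n_c=n^{3/4}$ for homogeneous graphs, by comparing the total signal with the total gain available from noise. Corollary 4 makes no claim about the homogeneous threshold. It shows that their exponent is the correct one for almost exact matching in the worst case.

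## 3 Junk of bounded contrast

The junk in Theorem 3 uses some extreme edge probabilities. To measure their role, say that a junk has *contrast at most $\kappa$* if all its probabilities lie in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$. Contrast $0$ is white noise, and contrast $1$ is no restriction. When the junk sufficiently outnumbers the core, any positive contrast is essentially as harmful as contrast $1$.

**Theorem 5.** *For every fixed $\kappa\in(0,1]$ there is $c>0$ with the following property. Suppose that $n_c\le cn$, and let $k\le\min\{n_c,\ cn^{3/2}\sqrt{\log n}/n_c\}$ be a positive integer. For every core there is a junk of contrast at most $\kappa$ for which w.h.p. every optimal $\pi$ has $\mathrm{err}(\pi)\ge k-O(\log n)$. If $\kappa=1$, then $\mathrm{err}(\pi)\ge k$.*

There is no condition on the core here. Thus two identically distributed graphs can share an *identical* random core on order $n^{3/4}\log^{1/4}n$ vertices, while every optimal matching misplaces every core vertex.

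For smaller junk, the contrast has a critical value.

**Theorem 6.** *Fix $\varrho,\kappa\in(0,1)$, and let $\Lambda_e=1/2$ and $R_e=\varrho$ throughout the core.*

*i. If $\kappa^2<\varrho$ and $n_j\le(\varrho-\kappa^2)n_c/5$, then the core is w.h.p. matchable for every junk of contrast at most $\kappa$.*

*ii. If $\kappa^2>\varrho$, then there is a junk of contrast at most $\kappa$, on $O(\sqrt{n_c\log n_c})$ vertices, for which the core is w.h.p. not matchable.*

By Theorem 5, the linear order in part i is best possible. By Corollary 4, the order in part ii is best possible up to the factor $\sqrt{\log n_c}$.

## 4 Junk that prefers the wrong partners

By (2), no fixed permutation beats the identity in expectation. A harmful junk must instead give the wrong alignments more opportunity to fit the noise. We now construct such a junk.

Fix $\eta\le1/2$ with $1/\eta\in\mathbb N$, and fix $\lambda>0$. For $d$ a multiple of $1/\eta$, call $M=2^d\binom d{\eta d}$ *admissible*. Consecutive admissible numbers have bounded ratio, and $2^d\le M\le4^d$.

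Let $T\supseteq Z$ be vertex sets with $N=|Z|\ge M$, and let $p\in[0,1/2]$ be fixed. Assume that $p=0$ or $|T|=O(N)$. Split $Z$ into parts $Z_1,\dots,Z_d$ whose sizes differ by at most one, and put

$$V=\frac N4+4|T\setminus Z|\,p^2(1-p)^2,\qquad s=\sqrt{2dV},\qquad\theta=\sqrt{\lambda s/N}.$$

Then $V\asymp N$, $s=o(N)$ and $\theta=O((d/N)^{1/4})$.

**Definition 7.** A *block* is a set of $M$ junk vertices outside $T$, indexed by the pairs $(x,I)$ with $x\in\{\pm1\}^d$, $I\subset[d]$ and $|I|=\eta d$. In a block of *type 0*, the vertex $u=(x,I)$ has label $y_u=x$. In a block of *type 1*, its label $y_u$ is $x$ with the coordinates in $I$ replaced by zero. In both cases,

$$\Lambda_{uz}=\tfrac12+\theta y_u(i)\ \text{ for }z\in Z_i,\qquad\Lambda_{uz}=p\ \text{ for }z\in T\setminus Z.$$

Write $X=A-\Lambda$ and $Y=B-\Lambda$, and let $\Lambda_u,X_u,Y_u$ denote rows restricted to $T$. For junk vertices $u,w\notin T$, define the reduced cost

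$$\begin{aligned}\phi(u,w)&=D_T(u,w)-\|X_u\|^2-\|Y_w\|^2\\&=\|\Lambda_u-\Lambda_w\|^2+2\langle\Lambda_u-\Lambda_w,X_u-Y_w\rangle-2\langle X_u,Y_w\rangle.\end{aligned}\tag{4}$$

Over permutations of a given set, $\sum_u\phi(u,\pi u)$ and $\sum_uD_T(u,\pi u)$ differ by a quantity that does not depend on $\pi$.

**Lemma 8.** *For every $\zeta\in(0,1]$ there are constants $\eta,\lambda,C_0$ and $a_0,a_1,a_2\in[-C_0,C_0]$, depending only on $\zeta$, with*

$$g:=\frac{a_0+a_2}2-a_1\in(0,C_0],$$

*such that the following holds w.h.p. as $d\to\infty$. Let $U,U'$ be two blocks, possibly equal, of types $i,j$.*

*i. $|\phi(u,w)|\le C_0s$ for all $u\in U$ and $w\in U'$.*

*ii. All but $o(M)$ vertices $u\in U$ satisfy $\min_{w\in U'}\phi(u,w)\ge(a_{i+j}-\zeta g)s$.*

*iii. If $i\ne j$, then some bijection $\psi:U\to U'$ satisfies $\sum_u\phi(u,\psi u)\le(a_1+\zeta g)Ms$.*

For small $\zeta$, exchanging two blocks of different types therefore saves order $Ms$ disagreements over matching each block to itself.

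The reason is concavity. The labels are corners of a cube and centers of its faces. The relevant matches join equal corners, a corner and a face containing it, or two faces that meet. For $m=0,1,2$ respectively, a vertex has about $e^{H_md}$ such partners, at mean cost about $m\lambda\eta s$, where $H_m$ is affine in $m$. Choosing the best of $e^{Hd}$ partners gains about $s\sqrt H$, and $2\sqrt{H_1}>\sqrt{H_0}+\sqrt{H_2}$.

In the proofs, the junk-to-junk pairs force the blocks to move collectively. For Theorem 5, we attach core vertices to a block, which carries them along. A small junk cannot pull a core vertex so directly. There we make the blocks shift long chains of junk vertices by one step each. The cheapest way to close up a shifted chain passes through a core vertex.

## 5 Discussion

Optimality of the true alignment in expectation does not protect the core from structured junk. The white noise assumption of Lyzinski and Sussman [2017] cannot simply be dropped. Combined with their centering theorem [Lyzinski and Sussman, 2020], Corollary 4 also shows that centering can help when the two graphs have the *same* expectation: it raises the guaranteed tolerance from order $\sqrt{n_c}$ to nearly linear.

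Our results are asymptotic, and we have not optimized the constants. We leave open the critical case $\kappa^2=\varrho$, the need for the logarithm in Theorem 6, and the worst case for sparse cores.

## A Proofs

### A.1 Proofs of Lemma 2 and Theorem 3, part i

*Proof of Lemma 2.* The difference equals $-2\sum_eA_e(B_{\pi e}-B_{\pi'e})$. It depends on at most $3jn$ of the independent vectors $(A_e,B_e)$, and changing one vector changes it by at most $4$. McDiarmid's inequality bounds the probability of the stated deviation by $2n^{-4t}$. There are at most $n^{2t}$ pairs $(\pi,\pi')$ for each $t\ge2$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 3, part i.* Let $\pi$ be optimal with $k=\mathrm{err}(\pi)\ge1$. It moves at least $k(n_c-k)+\binom k2-k/2\ge k(n_c-2)/2$ core pairs. By (2) and Lemma 2, w.h.p. every such $\pi$ satisfies

$$\epsilon k(n_c-2)/2\le10(k+n_j)\sqrt{n\log n}.\tag{5}$$

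This step uses only $R\ge0$ outside the core. If $k>n_j$, then $n\le2n_c$ and (5) fails for large $n_c$. Hence $k\le n_j$ and $k=O(n_j\sqrt{n\log n}/n_c)$. It remains to prove $k=O(n_j^2/n_c)$ when $n_j\le\sqrt{n\log n}$.

The *pattern* of a permutation consists of the set $S$ of core vertices that it moves, together with their images and preimages. There are at most $n^{3k}$ patterns with $|S|=k$. Fix one with $1\le k\le n_j$, and put $F=\mathcal C\setminus S$, so that $|F|\ge n_c/2$. Let $\Gamma$ be the minimum of

$$\sum_{u\in S\cup\mathcal J}D_F(u,\pi u)$$

over permutations with this pattern. Let $\Gamma_0$ be its minimum over permutations fixing the core. We claim that

$$\mathbb E\Gamma-\mathbb E\Gamma_0\ge\epsilon k|F|.\tag{6}$$

For $I,O\subseteq\mathcal J$ of equal size, let $m(I,O)$ be the least $D_F$-cost of a bijection from $\mathcal J\setminus I$ to $\mathcal J\setminus O$. Take the arcs of optimal bijections for $m(I,O)$ and $m(O,I)$. Add an arc $u\to u$ for each $u\in I$, and another for each $u\in O$. The result is a 2-regular bipartite multigraph on two copies of $\mathcal J$, so it splits into two perfect matchings. Therefore

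$$m(I,O)+m(O,I)+\sum_{u\in I}D_F(u,u)+\sum_{u\in O}D_F(u,u)\ge2m(\emptyset,\emptyset).$$

Since $(A,B)$ and $(B,A)$ have the same law, $\mathbb Em(I,O)=\mathbb Em(O,I)$. Write $\nu(I)=\sum_{u\in I,f\in F}\nu_{uf}$. By (1),

$$\mathbb Em(I,O)\ge\mathbb Em(\emptyset,\emptyset)-\nu(I)-\nu(O).$$

Now take $I=\pi^{-1}(S)\cap\mathcal J$ and $O=\pi(S)\cap\mathcal J$, which the pattern determines. Then $\Gamma$ is $m(I,O)$ plus the cost of the arcs meeting $S$. These arcs have tails $S\cup I$ and heads $S\cup O$, and none is a loop. By (1), their expected cost is at least $2\nu(S)+\nu(I)+\nu(O)$. Thus $\mathbb E\Gamma\ge\mathbb Em(\emptyset,\emptyset)+2\nu(S)$. On the other hand, (S) gives $\mathbb E\Gamma_0\le\mathbb Em(\emptyset,\emptyset)+2\nu(S)-\epsilon k|F|$. This proves (6).

The variable $\Gamma-\Gamma_0$ depends on at most $2n_j|F|$ independent vectors, with differences bounded by $4$. Hence

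$$\mathbb P(\Gamma-\Gamma_0<\epsilon k|F|/2)\le\exp\{-\epsilon^2k^2|F|/(64n_j)\}.$$

As $|F|/n_j\gg\log n$, w.h.p. $\Gamma-\Gamma_0\ge\epsilon kn_c/4$ for all patterns simultaneously.

Finally, compare an optimal $\pi$ with a permutation attaining $\Gamma_0$ for the pattern of $\pi$. They agree inside $F$, and there are at most $2n_j^2$ pairs inside $S\cup\mathcal J$. Optimality forces $\epsilon kn_c/4\le2n_j^2$. ∎

### A.2 Proof of Lemma 8

We use Cramér's moderate deviation theorem for bounded summands [Feller, 1943]. If $\xi$ is a sum of independent, centered, uniformly bounded variables, with variance $\sigma^2\to\infty$, then $\mathbb P(\xi\ge x\sigma)=(1+o(1))(1-\Phi(x))$ uniformly for $0\le x=o(\sigma^{1/3})$.

*Constants.* For $m=0,1,2$, set

$$H_m=-\eta\log\eta-(1-\eta)\log(1-\eta)+m\eta\log2,$$

$$\lambda=\frac{\log(1/\eta)}{6\sqrt{H_0}},\qquad a_m=m\lambda\eta-\sqrt{H_m}.$$

Then

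$$g=\sqrt{H_1}-\tfrac12\big(\sqrt{H_0}+\sqrt{H_2}\big)\ge\frac{(\eta\log2)^2}{8H_2^{3/2}}.$$

Put $t_m=2\sqrt{H_m}$, $\beta_m=\lambda t_m$ and $f(\beta)=e^{-4\beta}+\eta^2e^{2\beta}$. As $\eta\to0$, we have $H_m=\eta\log(1/\eta)+O(\eta)$. Hence $\beta_m=\frac13\log(1/\eta)+O(1)$ and $f(\beta_m)=O(\eta^{4/3})$, so

$$\frac{f(\beta_m)}{t_mg}=O\big(\eta^{1/3}\log(1/\eta)\big).$$

Fix $\eta$ so small that this ratio is at most $\zeta/2$ for each $m$. Take $C_0=4\lambda+3$.

*Part i.* Let $\xi(u,w)=2\langle X_u,Y_w\rangle$. By Hoeffding's inequality, w.h.p. the middle term of (4) is $O(\theta\sqrt{Nd})=o(s)$ for all $u,w$. Consequently,

$$\phi(u,w)/s=\lambda\|y_u-y_w\|^2/d-\xi(u,w)/s+o(1)\tag{7}$$

uniformly. Each $\xi(u,w)$ is a sum of independent, centered, bounded terms with total variance $(1+o(1))V$. This includes the case $u=w$, because $u$ is junk. Since $d/s\to0$, for fixed $t$ we have

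$$\mathbb Ee^{td\xi(u,w)/s}=e^{t^2d/4+o(d)}.\tag{8}$$

Taking $t=\pm4$ gives $\mathbb P(|\xi(u,w)|>2s)\le e^{-4d+o(d)}$. There are at most $16^d$ pairs, so part i follows.

*Part ii.* Put $m=i+j$, fix $u\in U$ and $\beta>0$, and choose $w\in U'$ uniformly. Let $b$ be the number of coordinates in which both labels vanish. Exactly one label vanishes in $m\eta d-2b$ coordinates, and neither vanishes in $d-m\eta d+b$ coordinates. Averaging $e^{-\beta\|y_u-y_w\|^2}$ over the signs of $y_w$ gives

$$\left(\frac{1+e^{-4\beta}}2\right)^{d-m\eta d+b}e^{-\beta(m\eta d-2b)}\le2^{-d+m\eta d}\exp\{de^{-4\beta}-\beta m\eta d+2\beta b\}.$$

Any given $r$ coordinates of $y_w$ all vanish with probability at most $\eta^r$. Expanding over subsets of the zero set of $y_u$ therefore gives $\mathbb Ee^{2\beta b}\le(1+\eta e^{2\beta})^{\eta d}$. Since $M\le2^de^{H_0d}$,

$$\sum_{w\in U'}e^{-\beta\|y_u-y_w\|^2}\le\exp\{d(H_m-\beta m\eta+f(\beta))\}.$$

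Combine this with (8) and Markov's inequality. With probability at least $1-1/d$,

$$\sum_{w\in U'}e^{t_md\xi(u,w)/s-\beta_m\|y_u-y_w\|^2}\le\exp\{d(H_m-\beta_mm\eta+f(\beta_m)+t_m^2/4+o(1))\}.$$

Each summand obeys the same bound. Taking logarithms shows that the right side of (7) is at least

$$m\lambda\eta-H_m/t_m-t_m/4-f(\beta_m)/t_m-o(1)\ge a_m-\zeta g$$

for every $w$. The expected number of exceptional vertices $u$ is at most $M/d$, which proves part ii.

*Part iii.* Call $u\in U$ and $w\in U'$ *incident* if their labels agree wherever both are nonzero. Incident pairs have $\|y_u-y_w\|^2=\eta d$. The incidence graph is regular, of degree

$$\Delta=2^{\eta d}\binom d{\eta d}=e^{H_1d+o(d)}.$$

Put $x=\sqrt{H_1}-\zeta g/2>0$, and call an incident pair *good* if $\xi(u,w)\ge xs$.

Given $X_u$, the variables $\xi(u,w)$ for $w\in U'$ are independent. Their conditional variances are $4\sum_zX_{uz}^2\nu_{wz}$. By Hoeffding's inequality, w.h.p. these equal $V(1+O(d^{-2}))$ for all $u,w$. For a row $X_u$ with this property, Cramér's theorem shows that each incident pair is good with conditional probability $(1+o(1))p_*$, where

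$$p_*=1-\Phi(x\sqrt{2d})=e^{-x^2d+o(d)}.$$

Since $\Delta p_*$ grows exponentially in $d$, Chernoff's bound shows that w.h.p. every $u$ lies in $(1+o(1))\Delta p_*$ good pairs. Conditioning on $Y_w$ gives the same conclusion for every $w$.

By König's edge-coloring theorem, the good pairs contain a matching of size $(1-o(1))M$. By (7), each of its edges costs at most $(a_1+\zeta g/2+o(1))s$. Complete the matching arbitrarily, and apply part i to the added edges. ∎

### A.3 Proof of Theorem 5

Apply Lemma 8 with $\zeta=1/4$. Let $\gamma>0$ be a small constant depending on $\kappa$, and let $M$ be the largest admissible number not exceeding $\gamma n$. Choose $S\subseteq\mathcal C$ with $|S|=k$.

The junk consists of blocks $U_0,U_1$ of types $0,1$, a set $S'$ of $k$ vertices, and a set $Z$ containing all remaining vertices. We call the vertices of $Z$ *anchors*, and we define the blocks with $T=Z$. Then $s\asymp\sqrt{n\log n}$, with constants independent of $\gamma$. For $c$ small enough,

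$$n_c\le\gamma M,\qquad kn_c\le\gamma Ms.$$

Put $Q=\mathcal C\cup S'$ and $W=U_0\cup U_1\cup Q$. Thus $|Q|\le2\gamma M$ and $|W|\le4M\le4\gamma n$.

Let $G$ be the union of a uniformly random graph on $Z$ and the complete bipartite graphs on $(U_0,U_1)$, $(S,U_0)$ and $(S',U_1)$. The core pairs and block-anchor pairs already have probabilities. Give every other pair probability $\frac{1+\kappa}2$ if it is an edge of $G$, and $\frac{1-\kappa}2$ otherwise. We prove the conclusion averaged over $G$. It then holds for some deterministic choice of $G$.

*Step 1: every optimal $\pi$ fixes each anchor and preserves $Q$.* After averaging, the pairs inside $Z$ have density $1/2$ and correlation $\kappa^2$. Applying (5) with $Z$ in the role of the core shows that an optimal $\pi$ moves $o(n)$ anchors. By Hoeffding's inequality, w.h.p. for all $u,w$,

$$D_Z(u,w)=\begin{cases}(1-\kappa^2)N/2+o(n)&\text{if }u=w\in Z\text{ or }u,w\in Q,\\ N/2+o(n)&\text{otherwise.}\end{cases}$$

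If an anchor $z$ is moved, exchange the images of $z$ and $\pi^{-1}z$. If some $u\in Q$ is sent outside $Q$, exchange its image with that of some $u'\notin Q$ sent into $Q$. In either case, (3) shows that $\delta$ decreases by at least $\kappa^2N/2-8\gamma n-o(n)>0$. This contradicts optimality.

*Step 2: most block vertices change blocks.* Consider any $\pi$ with the properties in Step 1. Let $r$ be the number of vertices that it sends from $U_0$ to $U_1$; equally many go the other way. Let $\delta_W$ count disagreements inside $W$. Uniformly over such $\pi$, w.h.p.

$$\delta(\pi)=\delta_0+\sum_{u\in U_0\cup U_1}\phi(u,\pi u)+\big[\mathbb E\delta_W(\pi)-\mathbb E\delta_W(\mathrm{id})\big]+O(\sqrt\gamma Ms),\tag{9}$$

where $\delta_0$ does not depend on $\pi$ and the implied constant does not depend on $\gamma$. Indeed, Lemma 2 applied inside $W$ gives an error $O(M^{3/2}\sqrt{\log n})$. The pairs between $Q$ and $Z$ contribute a constant plus $O(|Q|\sqrt{n\log n})$, by Hoeffding's inequality.

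Exactly $4r(M-r)$ pairs of block vertices change their adjacency in $G$. By (2), the bracket in (9) is at least $4\kappa^2r(M-r)$. If $r\le3M/4$, then Lemma 8 gives

$$\delta(\pi)\ge\delta_0+(a_0+a_2-g/2)Ms+r(\kappa^2M-4C_0s)-O(\sqrt\gamma Ms).$$

The term involving $r$ is nonnegative, because $s=o(M)$.

For comparison, let $\sigma$ exchange $U_0$ and $U_1$ using two bijections from Lemma 8, part iii. Let it also exchange $S$ and $S'$, and fix everything else. Only the at most $2k|Q|$ moved pairs inside $Q$ contribute to the bracket in (9). Hence

$$\delta(\sigma)\le\delta_0+(2a_1+g/2)Ms+O(\sqrt\gamma Ms).$$

Since $a_0+a_2-2a_1=2g$, every optimal $\pi$ has $r>3M/4$ when $\gamma$ is small.

*Step 3: the set $S$ follows its block.* Suppose that an optimal $\pi$ fixes $j$ vertices of $S$. Then at least $j$ vertices of $Q\setminus S$ are sent into $S'$. Pair $j$ of these with the fixed vertices of $S$, and exchange images within each pair. Call the result $\pi'$.

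Count the disagreements of $G$ between each pair and the blocks. The vertex of $S$ has $2r$ before the exchange and $2(M-r)$ afterwards. The same is true of its partner if the partner lies in $S'$. A partner in $\mathcal C\setminus S$ has $M$ both before and after. Each exchange thus removes at least $4r-2M\ge M$ of these disagreements.

The expected cost between $Q$ and $Z$ does not change. Regarding $\pi,\pi'$ as fixed permutations, we conclude that

$$\mathbb E[\delta(\pi)-\delta(\pi')]\ge j(\kappa^2M-2|Q|)\ge j\kappa^2M/2.$$

Optimality and Lemma 2 give $j\kappa^2M/2\le10n\sqrt{2j\log n}$, so $j=O(\log n)$.

If $\kappa=1$, then all pairs between $Q$ and its complement are deterministic. In that case $\delta(\pi)-\delta(\pi')\ge j(M-2|Q|)$ surely, so $j=0$. ∎

### A.4 The chain construction

We first record a stability property. Let $q\ge5$, and let $G$ have $b$ vertices of each color in $\mathbb Z_q$, adjacent exactly when their colors differ by $\pm1$. We allow $G$ to have any number of further isolated vertices. Put $\delta_G(\pi)=\sum_e|G_e-G_{\pi e}|$. Given $\pi$ and a map $\tau$ on colors, a vertex $u$ of color $i$ is a *violator* if $\pi u$ does not have color $\tau i$.

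**Lemma 9.** *For every $\pi$ there is an automorphism $\tau$ of the $q$-cycle such that $\delta_G(\pi)$ is at least $b/(4q^3)$ times the number of violators.*

*Proof.* If $\delta_G(\pi)\ge b^2/(4q^2)$, then any $\tau$ works. Suppose otherwise. A colored vertex sent to an isolated vertex lies in $2b$ disagreements, so there are at most $b/2$ such vertices. For each color $i$, we can therefore choose a color $\tau i$ that receives at least $b/(2q)$ vertices of color $i$.

The map $\tau$ preserves adjacency and nonadjacency, since a failure would produce $b^2/(4q^2)$ disagreements. Distinct vertices of the $q$-cycle have distinct neighborhoods, so $\tau$ is injective and hence an automorphism. For the same reason, and because these neighborhoods are nonempty, each violator disagrees with all the nonviolators of some color. There are at least $b/(2q)$ of those. ∎

Now fix $\kappa\in(0,1]$ and $\epsilon>0$, and suppose that

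$$2(1-R_e)\nu_e\ge\epsilon+\frac{1-\kappa^2}2\qquad\text{for all }e\subset\mathcal C.\tag{10}$$

Fix an even $q\ge8/\epsilon$; note that $q\ge16$. Apply Lemma 8 with $\zeta=\epsilon/80$, and define blocks using $T=\mathcal C$, a set $Z\subset\mathcal C$ of size $N$, and $p=(1-\kappa)/2$.

**Proposition 10.** *Let $\gamma>0$ be a sufficiently small constant. Suppose that $M$ is admissible and*

$$M\le N\le\gamma n_c,\qquad\frac{n_c}{\gamma M}\le s\le\gamma M,\tag{11}$$

*with $N=\lfloor\gamma n_c\rfloor$ if $\kappa<1$. Then there is a junk of contrast at most $\kappa$, on at most $2qM$ vertices, for which w.h.p.*

$$\min_{\pi:\,\mathrm{err}(\pi)=0}\delta(\pi)\ge\min_\pi\delta(\pi)+\epsilon gqMs/32.$$

*If $\kappa=1$, this remains true after adding any number of isolated junk vertices.*

*Proof.* Implied constants in this proof do not depend on $\gamma$. By (11), $M\ge\sqrt{n_c}$, so $d\to\infty$.

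We will use at most $2qM$ nonisolated junk vertices. Outside the blocks, their probabilities to the core will be $\frac{1\pm\kappa}2$. Thus $\phi(u,w)$ has only $O(V)$ random summands: those in $Z$ if $\kappa=1$, and at most $n_c=O(V)$ if $\kappa<1$. Enlarge $C_0$ so that, by Hoeffding's inequality, w.h.p.

$$\big|\phi(u,w)-\|\Lambda_u-\Lambda_w\|^2\big|\le C_0s\qquad\text{for all }u,w\in\mathcal J.\tag{12}$$

*Construction.* Let $\ell=\lceil C_0s/(\zeta\kappa^2)\rceil$, which is $o(n_c)$. Let $L$ be the largest multiple of $q$ with $L\ell\le n_c-N$. Choose an ordered set $F\subseteq\mathcal C\setminus Z$ of size $L\ell$, so that $|F|\ge(1-2\gamma)n_c$. Put

$$k=\left\lfloor\frac{gqMs}{4\kappa^2|F|}\right\rfloor,\qquad\Omega=\kappa^2k|F|=\kappa^2\ell kL.$$

By (11), $k\ge1$ for small $\gamma$. It follows that

$$4\Omega\le gqMs\le8\Omega,\qquad kLC_0s\le\zeta\Omega,\qquad kL\le qM.\tag{13}$$

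The junk has two kinds of colored vertices.

- For each $i\in\mathbb Z_q$ there is a block $U_i$, of type $i\bmod2$ and color $i$.
- There are $k$ chains, each with one vertex of every *height* $h=1,\dots,L$. A vertex of height $h$ has color $h\bmod q$. Its probability is $\frac{1+\kappa}2$ to the first $h\ell$ vertices of $F$, and $\frac{1-\kappa}2$ to the rest of the core.

Each color has $M+kL/q\le2M$ vertices. Let $G$ be the graph of Lemma 9 for this coloring. Give junk-to-junk pairs probability $\frac{1+\kappa}2$ on the edges of $G$ and $\frac{1-\kappa}2$ elsewhere. Assign height $0$ to block vertices and isolated vertices.

Uniformly over permutations fixing the core, w.h.p.

$$\delta(\pi)=\delta_0+\sum_{u\in\mathcal J}\phi(u,\pi u)+\kappa^2\delta_G(\pi)+O(\sqrt\gamma Ms),\tag{14}$$

where $\delta_0$ does not depend on $\pi$. The error vanishes if $\kappa=1$. Otherwise it is $O(M^{3/2}\sqrt d)$ by Lemma 2 applied inside $\mathcal J$, and we use $M\le\gamma n_c$ and $s\asymp\sqrt{n_cd}$.

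*Permutations fixing the core.* Let $\pi$ fix the core, and take $\tau$ from Lemma 9. Put

$$x_u=h(\pi u)-h(u),\qquad\phi'(u)=\phi(u,\pi u)-\kappa^2\ell|x_u|.$$

By Lemma 8 and (12), every colored vertex has $\phi'(u)\ge-C_0s$. If exactly one of $u,\pi u$ is a block vertex, then the coordinates in $Z$ give $\phi'(u)\ge\kappa^2N/5$. Isolated vertices, which occur only for $\kappa=1$, have $\phi'(u)\ge0$.

Call a colored vertex *bad* if it is a violator or if exactly one of $u,\pi u$ is a block vertex. Let $n_b$ be the number of bad vertices. Assign to each violator a share $\kappa^2M/(4q^3)$ of $\kappa^2\delta_G(\pi)$. For each bad vertex, $\phi'(u)$ plus its share is at least

$$\kappa^2M/(4q^3)-C_0s\ge C_0s+q\kappa^2\ell,$$

because $M\ge s/\gamma$ and $\ell=O(s)$.

For the block vertices that are not bad, use Lemma 8, part ii, with part i covering the $o(M)$ exceptions. For the chain vertices that are not bad, use $\phi'\ge-C_0s$. By (13), the error terms total at most

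$$\zeta gqMs+kLC_0s+O(\sqrt\gamma Ms)\le10\zeta\Omega.$$

Therefore

$$\delta(\pi)\ge\delta_0+\bar a\,qMs-10\zeta\Omega+\kappa^2\ell\Big(\sum_u|x_u|+qn_b\Big),\tag{15}$$

where $\bar a=a_1+g$ if $\tau$ preserves the parity of colors and $\bar a=a_1$ if it reverses parity. There are three cases.

1. If $\tau$ preserves parity, then the extra term $gqMs$ is at least $4\Omega$.

2. Suppose that $\tau$ is rotation by $1$; rotation by $-1$ is symmetric. Since $\sum_ux_u=0$,
$$\sum_u|x_u|=\sum_u\big(|x_u|+(1-2/q)x_u\big).$$
Every summand on the right is nonnegative. A chain vertex that is not bad has $x_u\equiv1\pmod q$, so $x_u\ge1$ or $x_u\le1-q$. In either case its summand is at least $2-2/q$. The last term of (15) is thus at least $(2-2/q)\Omega$.

3. Any other parity-reversing $\tau$ moves all but at most four colors a cyclic distance of at least $3$, and moves the rest a distance $1$. The average distance is at least $3-8/q\ge2$. For a chain vertex that is not bad, $|x_u|$ is at least the distance moved by its color. The last term of (15) is thus at least $2\Omega$.

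In every case,

$$\delta(\pi)\ge\delta_0+a_1qMs+(2-2/q-10\zeta)\Omega.\tag{16}$$

*A better permutation.* Let $\sigma_0$ fix the core and the isolated vertices, and send each $U_i$ to $U_{i+1}$ as in Lemma 8, part iii. Let it move each chain up one step, sending the top vertex to the bottom. Then $\delta_G(\sigma_0)=0$ and $\sum_u|x_u|\le2kL$. By (12)–(14),

$$\delta(\sigma_0)\le\delta_0+a_1qMs+(2+10\zeta)\Omega.\tag{17}$$

Choose a different vertex $v\in Z$ for each chain, which is possible because $k\le M\le N$. Replace the arc from the top to the bottom of that chain by the two arcs $\text{top}\to v\to\text{bottom}$. Call the result $\sigma$.

For all but $\ell$ vertices $f\in F$, the top and bottom have probabilities $\frac{1+\kappa}2$ and $\frac{1-\kappa}2$ to $f$. By (1) and (10), the expected saving at such an $f$ is

$$\kappa^2-\Big(\frac{1+\kappa}2-\Lambda_{vf}\Big)^2-\Big(\Lambda_{vf}-\frac{1-\kappa}2\Big)^2-2R_{vf}\nu_{vf}=2(1-R_{vf})\nu_{vf}-\frac{1-\kappa^2}2\ge\epsilon.$$

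By Hoeffding's inequality, the total saving on pairs meeting $F$ is w.h.p. at least $\epsilon k|F|-o(kn_c)$. The loss on all other pairs is at most $2k(n_c-|F|+2qM)=O(\gamma kn_c)$. For small $\gamma$, it follows that $\delta(\sigma)\le\delta(\sigma_0)-\frac34\epsilon\Omega$.

Together with (16) and (17), this shows that $\sigma$ beats every permutation fixing the core by at least

$$\Big(\frac34\epsilon-\frac2q-20\zeta\Big)\Omega\ge\frac{\epsilon\Omega}4\ge\frac{\epsilon gqMs}{32}.\qquad∎$$

### A.5 Proofs of Theorem 3, part ii, and Theorem 6

*Proof of Theorem 3, part ii.* Let $c_1$ be the constant of Theorem 5 for $\kappa=1$. If $n_c\le c_1n$, apply that theorem with the largest permitted $k$, which is at least a constant multiple of $K$.

Suppose now that $n_c>c_1n$. For $\kappa=1$, condition (10) is (N). Let $M$ be the largest admissible number not exceeding $\min\{n_j,\gamma n_c\}/(2q)$, and put

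$$N=\big\lfloor\min\{\gamma n_c,\ \gamma^2M^2/d\}\big\rfloor.$$

Then $M\asymp n_j$, $d\asymp\log n$, $M\le N$ and $s=\sqrt{Nd/2}\le\gamma M$. Moreover,

$$Ms\asymp\min\{n_j^2,\ n_j\sqrt{n\log n}\},$$

with constants depending only on $\epsilon$. Thus (11) holds when $n_j\ge C\sqrt{n_c}$ with $C$ large. Apply Proposition 10, adding isolated vertices to reach $n_j$.

Any $\pi$ can be made to fix the core by at most $\mathrm{err}(\pi)$ exchanges of images, and each exchange changes $\delta$ by at most $2n$. Every optimal $\pi$ therefore has $\mathrm{err}(\pi)\ge\epsilon gqMs/(64n)\ge cK$. ∎

*Proof of Theorem 6.* For part i, Theorem 3 shows that w.h.p. every optimal $\pi$ moves $o(n_c)$ core vertices. By Hoeffding's inequality, w.h.p. every $D_{\mathcal C}(u,w)$ is within $o(n_c)$ of its mean.

Suppose that an optimal $\pi$ moves $v\in\mathcal C$, and put $u=\pi^{-1}v$ and $w=\pi v$. Up to $o(n_c)$,

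$$D_{\mathcal C}(u,v)=D_{\mathcal C}(v,w)=\frac{n_c}2,\qquad D_{\mathcal C}(v,v)=\frac{1-\varrho}2n_c,\qquad D_{\mathcal C}(u,w)\le\frac{1+\kappa^2}2n_c.$$

By (3), exchanging the images of $u$ and $v$ decreases $\delta$ by at least $(\varrho-\kappa^2)n_c/2-2n_j-o(n_c)>0$. This contradicts optimality.

For part ii, condition (10) holds with $\epsilon=(\kappa^2-\varrho)/2$. Take $N=\lfloor\gamma n_c\rfloor$, and let $M$ be the least admissible number exceeding $\gamma^{-1}\sqrt{n_c\log n_c}$. For large $n_c$ we have $M\le N$, $V\le n_c/4$ and $d\le\log n_c$, so $s\le\gamma M$. Also $Ms\asymp n_c\log n_c$. Hence (11) holds, and Proposition 10 shows that w.h.p. no optimal permutation fixes the core. ∎
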